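# Follow the Leader If You Almost Can: The Price of Outliers Is Their Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The FlipFlop strategy for prediction with expert advice is safe in the worst case, and its regret is within a constant factor of that of Follow-the-Leader (FTL). The second guarantee is fragile: one outlier can raise the regret of FTL from constant to linear.

We construct Cascade, a strategy that is also safe, and that competes with the regret FTL would have had *if the outliers had been removed with hindsight*. The competitive factor is an absolute constant. Up to logarithmic factors, the additive price per outlier is the hereditary discrepancy of the outliers. We show that this price is unavoidable for every set of binary outliers.

We also determine, up to logarithmic factors, the minimax regret for $T$ rounds and $K$ experts on binary data that have at most $m$ leader changes after $C$ repairs. Until it reaches $\sqrt T$, it equals $m+C$ if a repair flips one loss, $m+C\sqrt{\min\{m,C,K\}}$ if it deletes a round, and $m+C\min\{m,K\}$ if it overwrites a round. Cascade attains all three rates without knowing $m$, $C$ or $T$.

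## 1. Introduction

We study the Hedge setting, in which a learner repeatedly divides her weight among a set of experts. Our aim is a strategy with small regret on every sequence that is *close* to an easy one. De Rooij, Van Erven, Grünwald and Koolen (2013) proposed to call a sequence easy when Follow-the-Leader does well on it, and showed how to exploit such sequences safely. Their notion needs no stochastic model, but a single unusual round can destroy it. We determine how much of their guarantee can be saved. This introduction describes the problem and the results, and then relates them to earlier work.

### 1.1 Overview

In round $t$, Learner picks a probability vector $w_t$ over $K\ge2$ experts, sees a loss vector $\ell_t\in[0,1]^K$, and pays $h_t=w_t\cdot\ell_t$. Write $H_t$ and $L_{t,k}$ for the cumulative losses of Learner and of expert $k$. The regret is
$$\mathcal R_T=H_T-L_T^*,\qquad L_t^*=\min_kL_{t,k}.$$
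An expert with $L_{t,k}=L^*_t$ is a *leader* at time $t$. Round $t$ is a *leader change* if some leader at time $t-1$ is not a leader at time $t$. FTL spreads its weight evenly over the current leaders. Its regret $\mathcal R^{\rm ftl}$ grows by an amount in $[0,1]$ at a leader change, and is constant otherwise. The FlipFlop strategy of De Rooij et al. has regret at most $5.64\,\mathcal R_T^{\rm ftl}+4.64$, and also $O(\sqrt{T\ln K}+\ln K)$.

Now consider the data of their first experiment:
$$(\tfrac12,0),\ (0,1),\ (1,0),\ (0,1),\ (1,0),\ \ldots \tag{1}$$
FTL has regret about $T/2$, so FlipFlop only promises order $\sqrt T$. Yet if round 2 is deleted, the second expert leads forever and the regret of FTL is $1/4$.

A better fixed learning rate does not solve this problem. Replace the second half of (1) by copies of $(1,0)$. One deletion still makes the data easy. But Hedge with learning rate $\eta$ incurs regret of order $\min\{\eta,1\}T$ on the first half and, if $\eta\le1$, of order $\min\{1/\eta,T\}$ on the second. The total is $\Omega(\sqrt T)$ for every $\eta$.

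We would like to compete with FTL on any sequence $\ell'$ obtained by deleting $C$ rounds. Running Hedge over all candidate deletions guarantees only an overhead of order $\sqrt{CT\ln T}$. Cascade instead achieves
$$\mathcal R_T\le O\big(\mathcal R^{\rm ftl}_T(\ell')\big)+\tilde O(Cd) \tag{2}$$
for all sets of deleted rounds at once (Theorem 8). Here $d$ is the hereditary discrepancy of the deleted loss vectors, taken to be at least one, and the tilde hides powers of $\ln(KT)$. On both examples above, Cascade has bounded regret.

Theorem 12 shows that the term $Cd$ is necessary for every set of binary outliers. Theorem 14 gives the three minimax rates from the abstract. When $m=C=K$ and $T$ is large enough, these are $C$, $C^{3/2}$ and $C^2$.

The upper bound rests on one principle: each bit that Learner must discover about the outliers costs her the distance by which that bit moves the cumulative losses. Discrepancy controls how many bits are needed at each distance.

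### 1.2 Related Work

Three lines of work extend FlipFlop. Koolen, Van Erven and Grünwald (2014) compete with a range of learning rates. Sani, Neu and Lazaric (2014) protect an arbitrary benchmark strategy. Banerjee, Bhatt and Yu (2024) compete within a factor $e/(e-1)$ with the better of FTL and a fixed worst-case bound. All of them run their benchmarks on the observed data, outliers included.

The closest robustness results concern corrupted i.i.d. losses in which the best expert has a gap $\gamma>0$. Amir et al. (2020) bound the pseudo-regret on the clean losses by $O(\gamma^{-1}\ln K+C)$. Ito (2021) obtains the optimal $O(\gamma^{-1}\ln K+\sqrt{C\gamma^{-1}\ln K})$ on the corrupted losses. These bounds are sharper than ours for large gaps. However, they need one expert to pull ahead at a linear rate, and they do not improve on $\sqrt T$ for (1). Van Erven et al. (2021) treat outliers of extreme magnitude, which is a different problem. To our knowledge, neither a guarantee like (2) nor its connection with discrepancy has appeared before.

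Several of our tools are borrowed:

- Lemma 1 adapts the switching-cost argument of Blum and Burch (2000). Its recursive use resembles Bartal et al. (1997) and the chaining forecasters of Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015).
- Halving by balanced colourings follows Matoušek, Welzl and Wernisch (1993). Partial colourings are due to Beck (1981).
- Lemma 9 is a variant of the fact that random walks have points of increase with inverse logarithmic probability (Peres, 1996).
- Lemma 11 uses the counting argument of Alon et al. (1997).

We prove the versions we need.

### 1.3 Outline

Section 2 develops Cascade as a general way to combine strategies, and Section 3 applies it to outliers. Section 4 proves the matching lower bound. Section 5 determines the minimax regret, and Section 6 discusses what remains open. Throughout, $c$ and the constants hidden in $O(\cdot)$ are absolute.

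## 2. Cascade

The AdaHedge analysis of De Rooij et al. splits the loss into a telescoping part and a nonnegative mixability gap. We turn this split into a definition, and show that it survives when strategies are combined.

### 2.1 Merging at a Single Scale

A *process* is a sequence $a_0,a_1,\ldots$ in which $a_t$ is a real function of $\ell_1,\ldots,\ell_t$. We equip each strategy with a process $M$, its *ledger*, and define its *gaps* by
$$\delta_t=\max\{0,\ h_t-(M_t-M_{t-1})\},\qquad \Delta_T=\sum_{t\le T}\delta_t .$$
For example, FTL with ledger $L^*$ has $\Delta_T=\mathcal R_T^{\rm ftl}$.

**Lemma 1 (Merging).** *Take countably many strategies with ledgers $M^i$ and prior weights $\pi_i>0$, where $\sum_i\pi_i\le1$. Fix a process $a$, a radius $\varepsilon\ge1$, and $\kappa>0$. There is a merged strategy whose ledger is always within $\varepsilon$ of $a$, and which satisfies*
$$\Delta_T\le e^\kappa\Big(\Delta^i_T+\frac{7\varepsilon}{\kappa}\ln\frac1{\pi_i}\Big)$$
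*for every $i$ such that, on the observed data, $|M^i_t-a_t|\le\varepsilon$ for $0\le t\le T$.*

**Proof.** Clip every $M^i_t$ to $[a_t-\varepsilon,a_t+\varepsilon]$ and recompute the gaps. This does not affect any $i$ for which the bound is claimed. Put $\lambda=\kappa/(7\varepsilon)$ and
$$p_{t,i}\propto\pi_ie^{-\lambda\Delta^i_{t-1}},\qquad w_t=\sum_ip_{t,i}w^i_t,\qquad M_t=\sum_ip_{t+1,i}M^i_t .$$
Then $|M_t-a_t|\le\varepsilon$. Write $\bar\delta_t=\sum_ip_{t,i}\delta^i_t$. Since $p_{t+1,i}\ge p_{t,i}(1-\lambda\delta_t^i)$, we have $\|p_t-p_{t+1}\|_1\le2\lambda\bar\delta_t$. Hence
$$h_t-M_t+M_{t-1}\le\bar\delta_t+\sum_i(p_{t,i}-p_{t+1,i})(M^i_t-a_t)\le(1+2\varepsilon\lambda)\bar\delta_t .$$

By the clipping, the gaps $\delta_t^i$ of round $t$ all lie in some interval $[y,y+5\varepsilon]$ with $y\ge0$. For $0\le x\le5\varepsilon$ we have $e^{-\lambda x}\le1/(1+\lambda x)\le1-\lambda x/(1+5\varepsilon\lambda)$. Therefore
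$$-\frac1\lambda\ln\sum_ip_{t,i}e^{-\lambda\delta^i_t}\ \ge\ y+\frac{\bar\delta_t-y}{1+5\varepsilon\lambda}\ \ge\ \frac{\bar\delta_t}{1+5\varepsilon\lambda}.$$
Summed over $t\le T$, the left side telescopes to at most $\Delta_T^i+\lambda^{-1}\ln(1/\pi_i)$. Finally, $(1+2\varepsilon\lambda)(1+5\varepsilon\lambda)\le e^\kappa$. ∎

### 2.2 Cascade Analysis

Lemma 1 charges the full radius for every bit in the description of $i$. We can do better by merging nearby strategies first.

Fix a countable catalogue of strategies with ledgers, and a countable catalogue of processes. Give them priors $\pi$ and $\nu$, each of total mass at most one, with $\nu(L^*)=1/2$.

**Definition 2.** A *chain* for strategy $i$ up to time $T$ is a list of catalogued processes $a^1,\ldots,a^J$, with $J\ge1$ and $a^J=L^*$, such that on the observed data
$$|a^j_t-M^i_t|\le2^j\qquad(1\le j\le J,\ 0\le t\le T).$$
Its *cost* is
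$$E=2^J+\ln\frac1{\pi_i}+\sum_{j=1}^{J-1}2^j\ln\frac1{\nu(a^j)} .$$

For each integer $b\ge1$ we build layers $0,\ldots,b$. Layer 0 is the catalogue of strategies. Layer $j\ge1$ has one member for each catalogued process $a$, with prior weight $\nu(a)$. This member merges all of layer $j-1$ around $a$, with radius $3\cdot2^j$ and parameter
$$\kappa_j=\frac1b+\frac1{(b+1-j)^2}.$$
Let $S_b$ be the member of layer $b$ that belongs to $L^*$.

**Lemma 3.** *If $i$ has a chain of cost $E$ and $2^b\ge\Delta_T^i+bE$, then $\Delta_T^{S_b}\le217e^3\,2^b$.*

**Proof.** We have $b\ge J$, because $E\ge2^J$. Put $a^0=M^i$, and $a^j=L^*$ for $J<j\le b$. Follow strategy $i$ in layer 0, and the member belonging to $a^j$ in layer $j$.

The ledger in layer $j-1$ is within $3\cdot2^{j-1}$ of $a^{j-1}$. It is therefore within $3\cdot2^{j-1}+2^{j-1}+2^j=3\cdot2^j$ of $a^j$, so Lemma 1 applies at every step.

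The factors multiply to at most $e^{1+\pi^2/6}<e^3$. Since $1/\kappa_j\le b$, the additive terms with $j\le J$ total at most $42bE$. Since $1/\kappa_j\le(b+1-j)^2$, the others total at most $42\ln2\cdot2^b\sum_{x\ge1}x^22^{-x}\le175\cdot2^b$. ∎

For safety we add AdaHedge. Let $\Phi^\eta_t=-\eta^{-1}\ln(K^{-1}\sum_ke^{-\eta L_{t,k}})$, with $\Phi^\infty_t=L^*_t$. AdaHedge plays exponential weights with learning rate $\eta_t=\ln K/\Delta^{\rm ah}_{t-1}$, where $\Delta^{\rm ah}$ accumulates the nonnegative quantities $h_t-(\Phi_t^{\eta_t}-\Phi_{t-1}^{\eta_t})$. By De Rooij et al. (2013, Lemmas 1, 4 and 5), $\Phi_t^\eta$ is nonincreasing in $\eta$, and
$$0\le\Phi^\eta_t-L^*_t\le\frac{\ln K}\eta,\qquad\Delta_T^{\rm ah}\le\tfrac12\sqrt{T\ln K}+\tfrac23\ln K+1 .$$
Give AdaHedge the ledger $\Phi_t^{\eta_{t+1}}$. Its gaps then total at most $\Delta^{\rm ah}_T$, and up to time $T$ its ledger stays within $\Delta^{\rm ah}_T$ of $L^*$.

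**Definition 4 (Cascade).** Let $U_b$ merge $S_b$ and AdaHedge around $L^*$, with prior weights $1/2$, radius $3\cdot2^b$ and $\kappa=1$. In round $t$, Cascade copies $U_b$ for the least $b\ge1$ with $\Delta^{U_b}_{t-1}\le A2^b$, where $A=12000$.

**Theorem 5.** *For every $T$, every catalogued strategy $i$ and every chain for it of cost $E$, Cascade satisfies both*
$$\mathcal R_T\le c\,(\Delta^i_T+E\ln E)\qquad\text{and}\qquad\mathcal R_T\le c\,(\Delta_T^{\rm ah}+1).$$

**Proof.** Call $b$ *sufficient* if $\Delta_T^{U_b}\le A2^b$. By Lemmas 1 and 3, this holds if $2^b\ge\Delta^i_T+bE$, because $e(217e^3+21\ln2)\le A$. It also holds if $2^b\ge\Delta_T^{\rm ah}$. In particular, Cascade is well defined. The index it uses never decreases, and up to round $T$ it never exceeds a sufficient $b^*$.

Suppose Cascade uses $b$ in rounds $u+1,\ldots,v$, and let $M$ be the ledger of $U_b$. Its loss in these rounds is at most
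$$M_{v-1}-M_u+A2^b+1\le L^*_v-L^*_u+(A+7)2^b .$$
Summing over $b\le b^*$ gives $\mathcal R_T\le2(A+7)2^{b^*}$, which proves the second bound. For the first, note that $2^b\ge\max\{2\Delta^i_T,\ 4E\log_2(4E)\}$ implies $2^b/b\ge2E$, and hence $2^b\ge\Delta_T^i+bE$. ∎

## 3. Following the Leader of Repaired Data

We now choose the catalogues so that FTL on repaired data has a cheap chain.

### 3.1 Edits and Their Discrepancy

An *edit* either *deletes* a round, replacing its loss vector by zero, or *flips* one entry, replacing $\ell_{t,k}$ by $1-\ell_{t,k}$. We consider sets of edits in which no flip lies in a deleted round. Primes denote quantities computed from the edited data. The *vector* $e\in[-1,1]^K$ of an edit is the change it makes to its round.

The *discrepancy* of a list of vectors is the least value of $\|\sum\pm e\|_\infty$ over all choices of signs. Its *hereditary discrepancy* is the largest discrepancy of a sublist. For a set of edits, let $d_m$ be the largest discrepancy of a sublist of at most $m$ of their vectors, or 1 if that is larger.

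**Lemma 6.** *If all edits are flips, then $d_m=1$. For any $C\ge1$ edits and $m\ge1$,*
$$d_m\le\sqrt{2\min\{m,C,K\}\ln(2K)} .$$

**Proof.** A flip touches one coordinate, so greedy signs keep every coordinate in $[-1,1]$.

For a general list $e_1,\ldots,e_n$, take a vertex $x$ of $\{x\in[-1,1]^n:\sum_ix_ie_i=0\}$. At most $\min\{n,K\}$ of its coordinates differ from $\pm1$. Round these independently to $\pm1$, preserving their means. By Hoeffding's lemma and the usual maximal inequality, the expected norm of the signed sum is at most $\sqrt{2\min\{n,K\}\ln(2K)}$. ∎

Small discrepancy lets a few edits stand in for many. A *sketch* consists of an integer $r\ge0$ and a finite list of *items*. An item is an edit together with a time interval, possibly unbounded, that starts no earlier than the round of that edit. The sketch defines
$$\hat L_t=L_t+2^r\sum_{\text{items whose interval contains }t}e .$$
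On any data, this vector depends only on the first $t$ rounds.

**Lemma 7.** *Take $C\ge1$ edits and $m\ge1$. Put $n=\min\{m,C\}$ and $q=\lfloor\log_2C\rfloor+1$. For every integer $0\le r\le q$ there is a sketch with at most $qC/2^r$ items such that*
$$\|\hat L_t-L'_t\|_\infty\le q\,d_m\,(2^r+qC/n)\qquad\text{for all }t .$$
*Its intervals have the form $[u,v)$, where $u$ and every finite $v$ are rounds of edits.*

**Proof.** Let $I=I_0$ be any subset of the edits. Given $I_s$, split it into $\lceil|I_s|/n\rceil$ groups of size at most $n$, and sign each group optimally. Let $I_{s+1}$ be the smaller of the two resulting sign classes. Then $|I_{s+1}|\le|I_s|/2$ and
$$\Big\|\sum_{I_s}e-2\sum_{I_{s+1}}e\Big\|_\infty\le(1+|I_s|/n)\,d_m .$$
Multiplying by $2^s$ and summing over $s<r$ gives
$$\Big\|\sum_Ie-2^r\sum_{I_r}e\Big\|_\infty\le(2^r+rC/n)\,d_m .$$

Number the edits in time order, and let $N(t)$ count those in rounds up to $t$. The binary expansion of $N(t)$ splits $\{1,\ldots,N(t)\}$ into at most $q$ blocks. The block $I=\{2i2^l+1,\ldots,(2i+1)2^l\}$ is used exactly while $(2i+1)2^l\le N(t)<(2i+2)2^l$. This is a time interval that starts no earlier than the last edit in $I$.

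For each block that is used, enter the edits of $I_r$ with that interval. The error bound follows. For each of the $q$ values of $l$ the blocks are disjoint, so they contribute at most $C/2^r$ items. ∎

### 3.2 The Regret of Cascade

The catalogue of strategies has two kinds of entries:

- For each finite set of edits, it contains FTL run on the edited data, with ledger $L'^*$.
- For each fixed *schedule* $k_1,k_2,\ldots$ of experts with finitely many switches, it contains the strategy that plays $k_t$ in round $t$. This strategy appears once with its own cumulative loss as ledger, and once with ledger $L_{t,k_{t+1}}$.

The catalogue of processes contains $L^*$, all these ledgers, and all processes $Z_t+\min_k\hat L_{t,k}$. Here $\hat L$ comes from a sketch, and $Z$ is a fixed integer sequence with finitely many jumps.

Every entry is specified by a finite list of integers. Take a prefix code that spends $O(\ln(2+|x|))$ nats on each integer $x$ in the list. Let $\pi$ be $e^{-\text{codelength}}$, and let $\nu$ be half of this on the entries other than $L^*$. Cascade now depends only on $K$.

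**Theorem 8 (Main Theorem).** *Let $\ell$ and $\ell'$ be loss sequences of length $T$, where $\ell'$ has at most $m\ge1$ leader changes. Let $\tau\ge1$ be such that, after round $\tau$, the sequences agree and $\ell'$ has no leader changes. Then the regret of Cascade on $\ell$ satisfies the following.*

1. *If $\ell'$ arises from $\ell$ by at most $C\ge1$ edits, then*
$$\mathcal R_T\le c\,\mathcal R^{\rm ftl}_T(\ell')+c\,C\,d_m\ln^5(K\tau).$$
2. *If the sequences differ, arbitrarily, in at most $C\ge1$ rounds, then $\mathcal R_T\le c\,Cm\ln^2(K\tau)$.*
3. *In all cases, $\mathcal R_T\le c\,(\sqrt{T\ln K}+\ln K)$.*

One may always take $\tau=T$. For the data (1) we may take $C=m=1$ and $\tau=2$, so the regret is bounded.

**Proof.** Part 3 follows from Theorem 5. Put $\Lambda=\ln(K\tau)$. Define a schedule by $k_1=1$, letting $k_{t+1}=k_t$ if $k_t$ is a leader of $\ell'$ at time $t$, and otherwise letting $k_{t+1}$ be any such leader. It has at most $m$ switches, so its codelength is $O(m\Lambda)$.

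*Part 2.* We may assume $C,m\le\tau$. Use the schedule with ledger $M_t=L_{t,k_{t+1}}$. Then $0\le M_t-L^*_t\le2C$. The gap is $\max\{0,L_{t,k_t}-L_{t,k_{t+1}}\}$, which is at most $2C+1$ at a switch and zero otherwise. Take the least $J$ with $2^J\ge2C$, and $a^j=M$ for $j<J$. This chain costs $O(Cm\Lambda)$, and Theorem 5 gives the claim.

*Part 1.* If there are no edits, FTL itself has a chain of constant cost. Otherwise let $C$ be the exact number of edits, so that $d_m\le C\le K\tau$. Write $d=d_m$, and take $n$ and $q$ from Lemma 7. We choose a strategy with ledger $M$, and put $Y_t=M_t-L'^*_t$.

- If $m\ge C$, use FTL on $\ell'$. Then $Y=0$. Its loss in round $t$ differs on $\ell$ and $\ell'$ by at most $\|\ell_t-\ell'_t\|_\infty$, so $\Delta_T\le\mathcal R_T^{\rm ftl}(\ell')+C$.
- If $m<C$, use the schedule with its own loss as ledger. Then $\Delta_T=0$ and
$$Y_t-Y_{t-1}=(\ell_{t,k_t}-\ell'_{t,k_t})+(L'_{t,k_t}-L'^*_t).$$
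The second term lies in $[0,1]$ and vanishes except at leader changes.

In both cases the strategy and its ledger have codelength $O(n\Lambda)$. Also $Y_0=0$, and up to time $T$ the sequence $Y$ has total variation at most $2C$ and does not move after round $\tau$. Thus $|M_t-L^*_t|\le3C$. Take the least $J$ with $2^J\ge3C$, and put $\varepsilon_0=4q^2dC/n$. We now construct $a^j$ for $1\le j<J$.

If $2^j<\varepsilon_0$, take $a^j=M$. These terms cost $O(\varepsilon_0n\Lambda)=O(q^2dC\Lambda)$ in total.

If $2^j\ge\varepsilon_0$, take the largest integer $r$ with $2^r\le2^j/(4qd)$. Then $0\le r\le q$. Lemma 7 gives a sketch with error at most $2^{j-1}$ and at most $8q^2dC/2^j$ items.

To approximate $Y$, start with $Z_0=0$, and reset $Z_t$ to $\lfloor Y_t\rfloor$ whenever $|Y_t-Z_{t-1}|>2^{j-1}$. Since $j\ge2$, each reset consumes at least $2^{j-2}$ of the variation of $Y$. Hence there are at most $8C/2^j$ resets.

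The process $a^j_t=Z_t+\min_k\hat L_{t,k}$ is within $2^j$ of $M_t$. All integers in its description are $O(K\tau)$, so $2^j\ln(1/\nu(a^j))=O(q^2dC\Lambda)$.

Since $J$ and $q$ are $O(\Lambda)$, the chain costs $E=O(Cd\Lambda^4)$, and $\ln E=O(\Lambda)$. Theorem 5 completes the proof. ∎

The theorem holds for each sequence separately. So a random source on which FTL has small expected regret remains easy even if an adversary, after seeing the entire sequence, inserts a few rounds.

The bound also adapts to structure in the outliers. For example, any $n$ points in the plane have discrepancy $O(n^{1/4})$ with respect to halfplanes (Matoušek, 1995). If the experts are halfplane classifiers under 0/1 loss, then $C$ outlying examples cost only $\tilde O(C^{5/4})$.

## 4. Discrepancy Cannot Be Avoided

The adversary opens with rounds that can be repaired in many ways. Each repair gives the experts different handicaps. He then makes Learner pay separately for not knowing each handicap.

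We will use the following consequence of the reflection principle. A simple random walk $X$ started at 0 satisfies, for integers $D,t\ge1$,
$$\Pr\Big(\max_{s\le t}X_s<D\Big)=\Pr(-D\le X_t<D)\le D/\sqrt t. \tag{3}$$

### 4.1 Duels

For a positive integer $u$, write $\rho=1+\frac12+\dots+\frac1{u+1}$. The first lemma says that a rising random walk tends to leave behind a low level that it has rarely visited.

**Lemma 9.** *Let $u,g$ be positive integers. Run a simple random walk from $-1$ until it first reaches $ug$. One can choose $j\in\{0,\ldots,u\}$ as a function of the path, such that the path visits $jg$ at most $4g$ times and $\mathbb E[u-j]\ge u/(4\rho)$.*

**Proof.** Call $j$ a *cut* if the path does not visit $(j-1)g$ after its first visit to $jg$. By the gambler's ruin formula this has probability $1/(u-j+1)$. In particular, $u$ is always a cut. Let $j^*$ be the lowest cut.

Let $F_j$ be the event that, for every $0\le i<j$, the path visits $(i-1)g$ between its first visits to $ig$ and $jg$. Put $f_j=\Pr(F_j)$. Then $j^*=j$ exactly when $F_j$ holds and $j$ is a cut. The strong Markov property gives
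$$\Pr(j^*=j)=\frac{f_j}{u-j+1}.$$
Dropping the condition for $i=0$ and translating shows that $f_j\le f_{j-1}$. By Chebyshev's sum inequality,
$$1=\sum_{j=0}^u\frac{f_j}{u-j+1}\le\frac{\rho}{u+1}\sum_{j=0}^uf_j=\frac\rho{u+1}\,\mathbb E[u-j^*+1].$$
Since $\rho\le1+u/2$, it follows that $\mathbb E[u-j^*]\ge u/(2\rho)$.

For $j<u$, each excursion from $jg$ reaches $(j-1)g$ or $ug$ with probability at least $1/(2g)$. The number of visits to $jg$ before this happens is geometric with mean at most $2g$. It is independent of $F_j$ and of which endpoint is reached. So, given $j^*$, the path visits $j^*g$ at most $4g$ times with probability at least $1/2$. Choose $j=j^*$ in that case, and $j=u$ otherwise. ∎

From now on we single out an *anchor*, numbered 0, and *challengers* $1,\ldots,n$. Any remaining experts are bystanders. An *opening* is a binary loss sequence in which the anchor always has loss 0.

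**Lemma 10 (Duels).** *Take an opening of length $P$, positive integers $u,g_1,\ldots,g_n$, and integers $z_1,\ldots,z_n$. Suppose that for each $j\in\{0,\ldots,u\}^n$ we are given a repaired opening of length $P$ in which challenger $i$ has total loss $z_i+j_ig_i$. Put $G=u\sum_ig_i$, and let*
$$T\ge\big(25\rho\,(P+G)^2/G\big)^2 .$$
*For every strategy there is a binary sequence of length $T$, containing the opening, on which its regret is at least $G/(8\rho)$, while one of the repairs leaves at most $1+5\sum_ig_i$ leader changes.*

**Proof.** *The sequence.* In the first round all experts except the anchor get loss 1. Then play the opening. Next, use at most $P$ rounds in which only challengers incur loss, to add $\max_lz_l-z_i$ to the loss of challenger $i$.

Let $x_i$ be the anchor's cumulative loss minus that of challenger $i$ under the repair $j=0$. Under repair $j$, challenger $i$ is ahead of the anchor by $x_i-j_ig_i$. At this point all $x_i$ have the same value, which lies between $-P-1$ and $-1$.

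In a *contest*, the experts are split into a *moving* group and a *resting* group. In each round a fair coin gives loss 1 to one group and loss 0 to the other. First hold a contest in which the challengers move, until $x_i=-1$ for all $i$. Then hold a duel for each $i=1,\ldots,n$ in turn:

1. *Ascent.* Challenger $i$ alone moves, until $x_i=ug_i$. Choose $j_i$ from this path by Lemma 9.
2. *Descent.* All experts except challenger $i$ move, until $x_i=j_ig_i$.
3. In one further round, only challenger $i$ incurs loss 1.

The duels end almost surely. Truncate the sequence, or pad it with zeros, to length $T$.

*Leader changes.* Apply the repair $j=(j_1,\ldots,j_n)$. After the first round, every expert other than the anchor and the duelling challenger is strictly behind the anchor. A later leader change therefore requires a round of duel $i$ that starts with $x_i=j_ig_i$. There are at most $4g_i+1\le5g_i$ such rounds.

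*Regret.* Let $B_t$ be the total loss of the resting groups over the contest rounds up to time $t$. In a contest round every loss has conditional mean $1/2$. Thus $\mathbb E H_T\ge\mathbb EB_T$, and so $\mathbb E\mathcal R_T\ge\mathbb E[B_T-L^*_T]$.

The difference $B_t-L_{t,0}$ starts at zero and changes only during descents. Descent $i$ increases it by $(u-j_i)g_i$. If the duels have ended by time $T$, then
$$B_T-L_T^*\ge\sum_i(u-j_i)g_i.$$
This sum is at most $G$, and its unconditional expectation is at least $G/(4\rho)$.

If the duels have not ended, we still have $B_T-L_T^*\ge-P$. Outside descents, the anchor shows this. During descent $i$, the difference $B_t-L_{t,i}$ is constant. At the start of that descent, challenger $i$ is tied with the anchor under a repair with $j_i=u$, so its true loss exceeds the anchor's by at most $P$.

With $W=P+G$, we conclude that
$$\mathbb E\mathcal R_T\ge\frac G{4\rho}-W\Pr(\text{the duels have not ended by time }T).$$
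At most $1+2P+n\le2W$ rounds of the construction are not contest rounds. Orient each contest towards its target and concatenate them. This gives a simple random walk, and the contests have ended once it reaches height $P+2G+n\le3W$. By (3), the probability above is at most $3W/\sqrt{T-2W}\le G/(8\rho W)$. Hence $\mathbb E\mathcal R_T\ge G/(8\rho)$, and some outcome attains this value. ∎

### 4.2 Arbitrary Outliers

Lemma 10 needs handicaps that can be set independently. The next lemma, proved in Appendix A, finds them in any well-separated set.

**Lemma 11.** *Let $F\subseteq\{0,\ldots,N\}^K$ contain at least two vectors, at pairwise $\ell_\infty$ distance at least $g\ge1$. Put $Q=K(N+1)^2$. There are*
$$n\ge\frac{\ln2\cdot\ln|F|}{\ln^2(3Q)}$$
*distinct coordinates, and values $\alpha_i,\beta_i$ with $\beta_i-\alpha_i\ge g$, such that the projection of $F$ on these coordinates contains $\prod_{i=1}^n\{\alpha_i,\beta_i\}$.*

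**Theorem 12.** *Let $V$ be any set of $N$ binary loss vectors for $K-1$ experts, with hereditary discrepancy $d\ge1$. Add one expert with loss 0 on all of $V$. Let $C\ge N$ and $T\ge c\,(CN\ln(2C))^2$. For every strategy there is a binary sequence of length $T$ such that:*

- *deleting at most $C$ rounds, all with loss vectors in $V$, leaves at most $6N^2$ leader changes;*
- *the strategy has regret at least $\dfrac{Cd}{c\ln^4(KC)}$.*

The bound on the leader changes does not depend on $C$, so no competitive factor can absorb this regret as $C$ grows. Repeating vectors does not increase hereditary discrepancy, since equal vectors cancel in pairs. The theorem therefore matches Theorem 8 up to logarithmic factors, for every $V$.

**Proof.** A *partial colouring* of a nonempty $S\subseteq V$ assigns signs to at least a quarter of its members. Let $g$ be the maximum, over $S$, of the least $\ell_\infty$ norm of the signed sum of a partial colouring of $S$. Repeatedly colouring the remaining members shows that $d\le g(1+\log_{4/3}N)$. In particular $g\ge1$. Fix a maximising $S$, and put $s=|S|$.

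By Hoeffding's inequality, a Hamming ball of radius $s/4$ holds at most a fraction $e^{-s/8}$ of the subsets of $S$. Greedy selection therefore gives at least $e^{s/8}$ subsets whose pairwise symmetric differences have size at least $s/4$. The difference of two such subsets is a partial colouring, so their sums are at distance at least $g$.

Apply Lemma 11 to the set $F$ of these sums. It yields $n\le s$ coordinates, with spacings $g_i=\beta_i-\alpha_i\in[g,N]$. These coordinates are the challengers, and the added expert is the anchor.

The opening consists of $u=\lfloor C/s\rfloor$ copies of $S$. From each copy we can delete a subset that lowers the loss of challenger $i$ by $\alpha_i$ or by $\beta_i$, chosen freely for each $i$. Choosing $\alpha_i$ in exactly $j_i$ copies gives the repairs required by Lemma 10. Moreover
$$G\ge ung\ge\frac C{2s}\cdot\frac{s\ln2}{8\ln^2(3Q)}\cdot\frac d{1+\log_{4/3}N}.$$
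Since $P=us$ and $u\le G\le CN$, we have $(P+G)^2/G\le4CN$, so $T$ is large enough. Finally, $1+5\sum_ig_i\le6N^2$ and $\rho=O(\ln(2C))$. ∎

## 5. The Minimax Regret of Almost Easy Data

To obtain the right dependence on $m$, we need spacings $g_i=1$. The following construction, proved in Appendix B, sets $n$ handicaps of size $u$ with only about $u\sqrt n$ deletions.

**Lemma 13.** *Let $n$ be a power of two, and let $u\ge2\sqrt n\log_2(2n)$ be an integer. There is an opening of length at most $6nu\log_2(2n)$ that has repairs as in Lemma 10 with all $g_i=1$, each of which deletes at most $4u\sqrt n$ rounds.*

**Theorem 14.** *Let $K\ge2$, $m\ge6$ and $C,T\ge1$. Consider the binary sequences of length $T$ that at most $C$ repairs can turn into a binary sequence with at most $m$ leader changes. Up to factors polylogarithmic in $KT$, the minimax regret on this class is $\min\{\sqrt T,\ m+X\}$, where $X$ is as follows.*

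| One repair | $X$ |
|---|---|
| flips one loss | $C$ |
| deletes one round | $C\sqrt{\min\{m,C,K\}}$ |
| overwrites one round | $C\min\{m,K\}$ |

*Cascade attains all three rates simultaneously. The lower bounds hold even for strategies that know $m$, $C$ and $T$.*

**Proof.** *Upper bounds.* Combine Theorem 8 with Lemma 6 and $\mathcal R^{\rm ftl}_T(\ell')\le m$. For the last row, use both part 2 and the fact that overwriting a binary round takes at most $K$ flips.

*The term $m$.* Hold a contest between one expert and the rest. Stop once $m'=\min\{m,\lceil\sqrt T/4\rceil\}$ rounds have started from a tie, and pad with zeros. Only these rounds are leader changes. Each adds $1/2$ to the expected regret, and the other rounds add zero. By (3), all $m'$ of them occur by time $T$ with probability at least $1/2$. This gives regret $\Omega(\min\{m,\sqrt T\})$.

*The term $X$.* The classes grow with $C$, and for $C\ge1$ the quantity $X$ grows by at most a constant factor when $C$ increases by one. We may therefore decrease $C$ until
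$$X\le\frac{\sqrt T}{c_0\ln^3(2T)} \tag{4}$$
for a large constant $c_0$, at the expense of logarithmic factors. For $C\le12$ we have $X=O(m)$. So if the resulting $C$ is below 12, the previous paragraph already gives the claim. Assume $C\ge12$, and let $n_0=\min\{K-1,\lfloor(m-1)/5\rfloor\}$.

For flips and overwrites, open with $u=C$ rounds in which all experts except the anchor have loss 1. Changing ones to zeros gives each challenger any total loss in $\{0,\ldots,u\}$. With $n=1$ this takes at most $C$ flips. With $n=n_0$ it takes at most $C$ overwrites. In both cases $G=nC=\Theta(X)$.

For deletions, let $n$ be the largest power of two with $n\le n_0$ and $12n\log_2(2n)\le C$. Put $u=\lfloor C/(4\sqrt n)\rfloor$. Then Lemma 13 applies and uses at most $C$ deletions, with $G=nu=\Omega(X/\sqrt{\ln C})$.

In all three cases $G\le X$, $P\le6G\log_2(2n)$ and $1+5n\le m$. By (4), the horizon meets the condition of Lemma 10. That lemma gives regret at least $G/(8\rho)$ on a sequence in the class. ∎

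## 6. Discussion and Conclusion

The guarantee of competing with FTL can be made robust to outliers, with no stochastic assumptions and without changing the order of the worst-case bound. The price per outlier is the hereditary discrepancy of the outliers (Theorems 8 and 12). The kind of damage also matters: flipped entries, extra rounds and overwritten rounds have polynomially different prices (Theorem 14).

### 6.1 General Question: Efficient Repair

Our results concern what is achievable in principle. Cascade mixes infinitely many strategies, its constants are large, and we have not optimised the logarithms. Unlike FlipFlop, it needs to know the range of the losses. We do not know whether a polynomial-time strategy can achieve (2).

The lower bound in Theorem 12 restricts the outliers but leaves the other rounds free. If all loss vectors come from a structured class, the price may be smaller.

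### 6.2 The Big Picture

Under corrupted i.i.d. losses with a gap, the effect of an outlier fades as the best expert pulls ahead. On an individual sequence it need not fade. The outlier shifts the standings of many experts permanently, and each of them can later be drawn into a separate contest for the lead. Discrepancy measures how far these shifts can be set independently. This is why it governs both the length of Learner's description of the outliers and the loss the adversary can extract from them.

## Appendix A. Proof of Lemma 11

Consider the triples $(k,\alpha,\beta)$ with $k$ a coordinate, $\alpha,\beta\in\{0,\ldots,N\}$ and $\beta-\alpha\ge g$. There are at most $Q$ of them. Say that $F$ *shatters* a set of triples with distinct coordinates if every combination of their values occurs in $F$. Every nonempty $F$ shatters the empty set.

We claim that, for $l\ge1$, a $g$-separated $F$ with $|F|>(3Q)^{l-1}$ shatters at least $2^l$ sets. Form at least $|F|/3$ disjoint pairs of members of $F$. Each pair exhibits a triple, so some triple $(k,\alpha,\beta)$ is exhibited by at least $|F|/(3Q)$ pairs. Let $F_\alpha$ and $F_\beta$ consist of the members with value $\alpha$ and $\beta$ in coordinate $k$.

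Each of these shatters at least $2^{l-1}$ sets. For $l=1$ this holds because they are nonempty, and for $l>1$ by induction. None of these sets involves $k$. A set shattered by either is shattered by $F$. A set shattered by both is also shattered by $F$ after adding $(k,\alpha,\beta)$. The two counts therefore add, which proves the claim.

Take $l=\lceil\ln|F|/\ln(3Q)\rceil$. If the largest shattered set has size $n$, then $2^l\le(Q+1)^n\le(3Q)^n$. ∎

## Appendix B. Proof of Lemma 13

For $b=n,n/2,\ldots,1$, let $A_b$ be the $n\times n$ block-diagonal matrix whose blocks are Hadamard matrices of order $b$. Then $A_b/\sqrt b$ is orthogonal.

Given $j\in\{0,\ldots,u\}^n$, start with the residual $y=-j$. For each $b$ in turn, round $A_b^{-1}y$ towards zero to an integer vector $\xi_b$, and subtract $A_b\xi_b$ from $y$. The residual remains an integer vector. After step $b$ its Euclidean norm is at most $\sqrt{bn}$, and after the step $b=1$ it is zero.

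Thus $\|\xi_n\|_2\le u$, and $\|\xi_b\|_2\le\sqrt{2n}\le u$ for $b<n$. We have written $-j$ as a sum of signed columns of the matrices $A_b$, each used at most $u$ times. The number of terms is
$$\sum_b\|\xi_b\|_1\le u\sqrt n+\sqrt2\,n\log_2n\le2u\sqrt n ,$$
and hence at most $D=\lfloor2u\sqrt n\rfloor$.

For each of the $2n\log_2(2n)$ signed columns $v$, write $\mathbf 1+v\in\{0,1,2\}^n$ as a sum of two binary vectors, and put $u$ copies of both in the opening. Add $D$ copies of $\mathbf 1$. The anchor and the bystanders get loss 0 throughout. The length is at most $6nu\log_2(2n)$.

For each term of the representation of $-j$, delete the corresponding two rounds. Then delete copies of $\mathbf 1$ until the deleted vectors sum to $D\mathbf 1-j$. This takes at most $2D\le4u\sqrt n$ deletions. It leaves challenger $i$ with total loss $z_i+j_i$, where $z_i$ does not depend on $j$. ∎

## References

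N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM* 44, 1997.

I. Amir, I. Attias, T. Koren, R. Livni and Y. Mansour. Prediction with corrupted expert advice. *NeurIPS*, 2020.

S. Banerjee, A. Bhatt and C. L. Yu. The SMART approach to instance-optimal online learning. arXiv:2402.17720, 2024.

Y. Bartal, A. Blum, C. Burch and A. Tomkins. A polylog(n)-competitive algorithm for metrical task systems. *STOC*, 1997.

J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1, 1981.

A. Blum and C. Burch. On-line learning and the metrical task system problem. *Machine Learning* 39, 2000.

N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics* 27, 1999.

T. van Erven, S. Sachs, W. M. Koolen and W. Kotłowski. Robust online convex optimization in the presence of outliers. *COLT*, 2021.

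P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

S. Ito. On optimal robustness to adversarial corruption in online decision problems. *NeurIPS*, 2021.

W. M. Koolen, T. van Erven and P. D. Grünwald. Learning the learning rate for prediction with expert advice. *NIPS*, 2014.

J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry* 13, 1995.

J. Matoušek, E. Welzl and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13, 1993.

Y. Peres. Points of increase for random walks. *Israel Journal of Mathematics* 95, 1996.

S. de Rooij, T. van Erven, P. D. Grünwald and W. M. Koolen. Follow the leader if you can, hedge if you must. arXiv:1301.0534, January 2013.

A. Sani, G. Neu and A. Lazaric. Exploiting easy data in online optimization. *NIPS*, 2014.
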